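# SHARP STABILITY EXPONENTS FOR MULTISTAGE STOCHASTIC PROGRAMS DRIVEN BY RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage stochastic programs whose input is a normalized random walk with $T$ independent, identically distributed steps. The step distribution is replaced by another one with the same moments of order less than $k$, where $k\ge3$. Both are assumed to be standardized and to have an exponential moment. For programs that are 1-Lipschitz in the maximum norm of the input path, the optimal value changes by at most $CT^{-\gamma}\log^4T$, where
$$\gamma=\frac12-\frac1{2+(k-2)2^k}.$$
If the moments of order $k$ differ, then for every large $T$ there is a linear program in this class, of size exponential in $T$ or larger, whose value changes by at least $cT^{-\gamma}$. Thus the worst-case exponent is $2/5$ when only two moments are matched, and $8/17$ for the binomial approximation of a Gaussian walk. Embedding methods give $1/4$. The proof determines, up to logarithms, how closely one random walk can follow another without anticipating it.

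**Key words.** stochastic programming, multistage, stability, filtration, scenario tree, moment matching, strong approximation, causal transport

**AMS subject classifications.** 90C15, 60F17, 60G40

## 1. Introduction

Let $X_1,\dots,X_T$ be independent random vectors in $\mathbb R^d$ with a common law $\mu$ of mean zero and identity covariance, and let
$$\xi_t:=T^{-1/2}(X_1+\dots+X_t),\qquad t=0,\dots,T.$$
At stage $t$ a decision $x_t\in\mathbb R^{m_t}$ is taken with knowledge of $\xi^t:=(\xi_0,\dots,\xi_t)$. We are interested in the optimal value
$$v(\xi):=\inf\{\mathbb E f(\xi,x): x_t\text{ is }\sigma(\xi^t)\text{-measurable},\ t=0,\dots,T\}.\tag{1.1}$$
Here $f$ is a Borel function that equals $+\infty$ at infeasible decisions. The linear multistage program is the case
$$f(\xi,x)=\sum_t\langle b_t,x_t\rangle\quad\text{if } x_t\in\mathcal X_t\text{ and } A_{t,0}x_t+A_{t,1}x_{t-1}=h_t\text{ at all stages},\tag{1.2}$$
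with polyhedra $\mathcal X_t$ and data $b_t,h_t,A_{t,1}$ depending on $\xi^t$. Autoregressive data are covered, since they are functions of the walk.

A standard way to obtain a scenario tree is to replace $\mu$ by a finitely supported law $\nu$ with the same first few moments. Binomial trees, quadrature trees [17], and moment matching [8] applied to the innovations are of this kind. Let $\tilde\xi$ be the walk with step law $\nu$. How large can $|v(\xi)-v(\tilde\xi)|$ be when the branching is fixed and $T$ is large?

Heitsch, Römisch, and Strugarek [7] bound such differences for linear programs by an $L_r$-distance of the inputs plus a distance of their filtrations, and they show that the second term cannot be omitted. Both terms depend on how the inputs are coupled, and the choice of the coupling is raised in [7, Remark 2.3]. For random walks, three choices are familiar.

The first is the strong approximation of Komlós, Major, and Tusnády [11] (see [21] for $d>1$). It makes the paths close to order $T^{-1/2}\log T$, but it uses the future of the walks and does not transfer policies.

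The second is a bicausal coupling, as in the nested distance of Pflug and Pichler [18]. This respects both filtrations, but the nested distance of order two between $\xi$ and $\tilde\xi$ does not tend to zero (Remark 2.6). Versions that tolerate a time lag are studied in [3, 6].

The third is Skorokhod embedding, used for optimal stopping by Lamberton and Rogers [13]. For Lipschitz payoffs it gives the order $T^{-1/4}$, up to logarithms; see Kifer [10] for path-dependent payoffs, and also [4]. Faster rates are known for special problems such as the American put [12]. For general Lipschitz path-dependent problems we know of no exponent better than $1/4$, and of no result excluding $1/2$.

Our main result (Theorem 2.1) determines the exponent. Suppose that $\mu$ and $\nu$ have exponential moments and that their moments first differ at order $k\ge3$. Over all programs that are 1-Lipschitz in the maximum norm of the path, the largest error lies between $cT^{-\gamma}$ and $CT^{-\gamma}\log^4T$ for large $T$, where
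$$N:=2+(k-2)2^k,\qquad \gamma:=\frac12-\frac1N.\tag{1.3}$$
For a standard normal $\mu$ on the line this gives the following values.

| Step law $\nu$ of the tree | $k$ | $N$ | $\gamma$ |
|---|---|---|---|
| standardized, nonzero third moment | 3 | 10 | $2/5$ |
| symmetric binomial | 4 | 34 | $8/17$ |
| three-point Gauss–Hermite | 6 | 258 | $64/129$ |

The upper bound needs no convexity and does not depend on the dimensions $m_t$. The lower bound is attained by linear programs with one variable per node of a tree. Compared with unrestricted strong approximation, nonanticipativity therefore costs a factor $T^{1/N}$, up to logarithms.

Our starting point is that the proof in [7] consists of two one-sided estimates. In each of them the filtration term vanishes if one filtration contains the other, and the two may be applied on different probability spaces. So it suffices to generate each walk from the other without anticipation. Such couplings are the causal transport plans of [14], and their use for comparing optimal values is known [1, 2]. The new part is their optimal accuracy (Theorem 2.2).

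Several tools in the proof are borrowed. Building a process from prescribed conditional laws of a hidden variable goes back to [20, 5]. Keeping a tracking error in a prescribed distribution appears in online discrepancy theory [15]. The infinite product in Lemma 2.3 is a classical device [9], and the iteration in the lower bound resembles the use of Norris's lemma [16].

## 2. Stability under moment matching

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$, and $\|\omega\|:=\max_t|\omega_t|$ for a path $\omega$. A superscript $t$ denotes the history of a sequence up to stage $t$. Throughout, $T\ge3$, and $C,c$ are positive constants that depend only on $\mu$, $\nu$, and $k$. We use the following conditions.

**(A1)** The laws $\mu$ and $\nu$ have mean zero and identity covariance, $\int e^{a|y|}(\mu+\nu)(dy)<\infty$ for some $a>0$, and all their mixed moments of order less than $k$ agree, where $k\ge3$.

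**(A2)** There is a constant $C_f$ with $f(\omega,x)\ge-C_f(1+\|\omega\|)$, and at least one of $v(\xi)$, $v(\tilde\xi)$ is finite.

**(A3)** There are $L\ge0$ and Borel maps $r_t$ such that, for all paths $\omega,\tilde\omega$ and all decision sequences $\tilde x$, the decisions $x_t:=r_t(\omega^t,\tilde\omega^t,\tilde x^t)$ satisfy
$$f(\omega,x)\le f(\tilde\omega,\tilde x)+L\|\omega-\tilde\omega\|.$$

We call a program satisfying (A3) *$L$-Lipschitz*. If the feasible set is deterministic and the cost is $L$-Lipschitz in $\omega$, one takes $x=\tilde x$. The maps $r_t$ allow for the repair of random constraints (Example 2.8).

**THEOREM 2.1.** *Let* (A1) *hold, and let $\gamma$ be given by* (1.3).

(a) *Every program satisfying* (A2) *and* (A3) *obeys*
$$|v(\xi)-v(\tilde\xi)|\le CL\,T^{-\gamma}\log^4T.\tag{2.1}$$

(b) *Suppose that some mixed moment of order $k$ differs for $\mu$ and $\nu$. Then for every sufficiently large $T$ there is a program satisfying* (A2) *and* (A3) *with $L=1$, whose cost is linear in $x$ and whose feasible set is a deterministic polytope, such that*
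$$v(\xi)-v(\tilde\xi)\ge c\,T^{-\gamma}.$$

The hypotheses are symmetric in $\mu$ and $\nu$, so errors of both signs occur in (b).

A *nonanticipative coupling from $\mu$ to $\nu$* consists of i.i.d. variables $X_1,\dots,X_T$ with law $\mu$, a random element $U$ independent of them, and i.i.d. variables $Y_1,\dots,Y_T$ with law $\nu$, such that each $Y_t$ is a measurable function of $(X^t,U)$. We do not require $Y_{t+1}$ to be independent of $X^t$. Put
$$D_t:=\sum_{n\le t}(X_n-Y_n).$$

**THEOREM 2.2.** *Let* (A1) *hold, and let $N$ be given by* (1.3).

(a) *There is a nonanticipative coupling from $\mu$ to $\nu$ with*
$$\mathbb E\max_{t\le T}|D_t|\le C\,T^{1/N}\log^4T.$$

(b) *If some mixed moment of order $k$ differs, then every nonanticipative coupling from $\mu$ to $\nu$ satisfies*
$$\mathbb P\Big(\max_{t\le T}|D_t|\le K\Big)\le C\,(K^N/T)^{2^{-k}}\qquad\text{for all }K\ge\log T.$$
*In particular, $\mathbb E\max_{t\le T}|D_t|\ge c\,T^{1/N}$ for large $T$.*

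We first deduce Theorem 2.1.

*Proof of Theorem* 2.1. (a) Realize $\xi$ and $\tilde\xi$ by the coupling of Theorem 2.2(a). Let $\tilde x$ be a policy for $\tilde\xi$, and put $x_t:=r_t(\xi^t,\tilde\xi^t,\tilde x^t)$. This is a function of $(\xi^t,U)$, so for each fixed value of $U$ it is a policy for $\xi$. By (A2), Fubini's theorem applies, and
$$v(\xi)\le\mathbb Ef(\xi,x)\le\mathbb Ef(\tilde\xi,\tilde x)+LT^{-1/2}\,\mathbb E\max_t|D_t|.$$
Take the infimum over $\tilde x$, and then exchange $\mu$ and $\nu$.

(b) Choose a Borel rounding map $y\mapsto[y]$ onto a finite set $\mathcal Y\subset\mathbb R^d$ such that $\int|y-[y]|\,\nu(dy)\le1/T$ and every value has positive probability. If $\nu$ has finite support, no rounding is needed. For $y\in\mathcal Y^T$ let $\omega(y)$ be the normalized walk with steps $y_1,\dots,y_T$.

The decisions are unit flows on the tree $\mathcal Y^T$:
$$x_0=1,\qquad x_t(y^t)\ge0,\qquad\sum_{y_t\in\mathcal Y}x_t(y^{t-1},y_t)=x_{t-1}(y^{t-1}).$$
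For a probability vector $\pi$ on $\mathcal Y^T$ define
$$V(\pi):=\inf\Big\{\mathbb E\sum_yx_T(y)\|\xi-\omega(y)\|:\ x\text{ a feasible policy for }\xi,\ \mathbb Ex_T=\pi\Big\}.$$
The function $V$ is convex and nonnegative. It is finite because deterministic flows are admissible. The law $\pi^*$ of $([Y_1],\dots,[Y_T])$ lies in the relative interior of the simplex, so $V$ has a subgradient $\psi$ at $\pi^*$. On the set of flows put
$$f(\omega,x):=\sum_yx_T(y)\big(\|\omega-\omega(y)\|-\psi(y)\big).\tag{2.2}$$
Conditions (A2) and (A3) hold with $L=1$, and
$$v(\xi)=\inf_\pi\big(V(\pi)-\langle\psi,\pi\rangle\big)=V(\pi^*)-\langle\psi,\pi^*\rangle.$$
For the input $\tilde\xi$, sending the whole flow along $[Y_1],[Y_2],\dots$ gives $v(\tilde\xi)\le T^{-1/2}-\langle\psi,\pi^*\rangle$.

It remains to bound $V(\pi^*)$ from below. Let $x$ be a feasible policy for $\xi$ with $\mathbb Ex_T=\pi^*$. Using independent randomization, draw $y_t$ at stage $t$ with probabilities $x_t(y^{t-1},\cdot)/x_{t-1}(y^{t-1})$. Then draw $Y_t$ from $\nu$ conditioned on $[Y_t]=y_t$. Given $\xi$, the sequence $y$ has law $x_T$, so its unconditional law is $\pi^*$. Hence the $Y_t$ are i.i.d. with law $\nu$, and we have a nonanticipative coupling.

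Theorem 2.2(b) gives $V(\pi^*)\ge cT^{-\gamma}-T^{-1/2}$. Thus $v(\xi)-v(\tilde\xi)\ge cT^{-\gamma}-2T^{-1/2}$, which proves (b) because $\gamma<1/2$. ∎

We turn to Theorem 2.2(a). The coupling maintains a residual $R_t=R_0+D_t$, and we prescribe its conditional density given $Y^t$. These densities will be small perturbations of dilates of the following kernel.

**LEMMA 2.3.** *There are a smooth probability density $\rho>0$ on $\mathbb R^d$ and a constant $C_0$ such that*
$$|\partial^\alpha\rho|\le C_02^{-|\alpha|}\rho\quad\text{for all multi-indices }\alpha,\qquad\rho(w)\le C_0\exp(-|w|^{1/2}/C_0).$$
*Here $|\alpha|$ is the order of $\alpha$.*

*Proof.* By taking products it suffices to treat $d=1$. The function
$$\chi(z):=\prod_{j\ge1}\Big(\frac{\sin(j^{-3/2}z)}{j^{-3/2}z}\Big)^2$$
is entire and nonnegative on $\mathbb R$, and $\chi(0)=1$. For $z=s+is'$ we have $|\sin z/z|\le e^{|s'|}\min\{1,1/|s|\}$. There are $\lfloor(|s|/2)^{2/3}\rfloor$ indices $j$ with $j^{-3/2}|s|\ge2$. Therefore
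$$|\chi(s+is')|\le C\exp(C|s'|-c|s|^{2/3}).$$
Cauchy's estimate on a circle of radius $n$ gives $|\chi^{(n)}(s)|\le CA^n\exp(-c|s|^{2/3})$ for some constant $A$.

The function $h(s):=\exp(-|s|^{1/2})$ satisfies $h(s)h(s')\le h(s-s')\le h(s)/h(s')$. It follows that $\chi*h\ge ch$ and $|(\chi*h)^{(n)}|\le CA^nh$ for all $n\ge0$. Dilate $\chi*h$ by the factor $2A$ and normalize. ∎

We describe the perturbations by real power series $Z=\sum_\alpha a_\alpha z^\alpha$ in $d$ variables. Let $\|Z\|_1$ and $\|Z\|_2$ be the $\ell_1$- and $\ell_2$-norms of the coefficients, and let $H$ be the Hilbert space of series with $\|Z\|_2<\infty$. Let $\Pi_{\le j}$ be the projection onto the terms of degree at most $j$. Young's inequality gives
$$\|FZ\|_2\le\|F\|_1\|Z\|_2,\qquad\|\Pi_{\le j}(FZ)\|_2\le\|F\|_1\|\Pi_{\le j}Z\|_2.\tag{2.3}$$
The norm of a vector of series is the largest norm of its components.

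For a scale $S>0$ put $\rho_S(w):=S^{-d}\rho(w/S)$ and
$$(J_SZ)(w):=S^{-d}\sum_\alpha a_\alpha(-1)^{|\alpha|}(\partial^\alpha\rho)(w/S).$$
By Lemma 2.3 and the Cauchy–Schwarz inequality, there is $C_1\ge1$ with
$$J_S1=\rho_S,\qquad|J_SZ|\le C_1\|Z\|_2\,\rho_S,\qquad\int J_SZ\,dw=Z(0).\tag{2.4}$$
Let $e_y(z):=\exp(\langle z,y\rangle/S)$, so that $\|e_y\|_1\le e^{d|y|/S}$. The derivative bounds imply that the Taylor series of every $\partial^\alpha\rho$ converges to it everywhere. Hence
$$(J_SZ)(w-y)=J_S(e_yZ)(w).\tag{2.5}$$
For large $S$ define the series $\varphi_\mu:=\int e_y\,\mu(dy)$ and $\varphi_\nu:=\int e_y\,\nu(dy)$. By (A1), their difference has no terms of degree less than $k$, and
$$\|\varphi_\nu\|_1\le C,\qquad\|\varphi_\mu-\varphi_\nu\|_1\le CS^{-k}.\tag{2.6}$$

The next lemma is the central step. The mismatch of the moments causes a drift in degrees $k$ and higher. We cancel a drift in degree $j+1$ at the price of noise in degree $j$. Damping that noise creates weaker noise in degree $j-1$, and so on down to degree zero. Each descent squares a small parameter, which explains the factor $2^k$ in (1.3).

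**LEMMA 2.4.** *Let* (A1) *hold. There is a constant $M$ such that, with $K:=MT^{1/N}\log T$, the following holds for every $S\ge K$. There are bounded Borel maps $Z_t:(\mathbb R^d)^t\to H$, with $Z_0=1$, such that*

(i) *$\int e_yZ_{t+1}(y^t,y)\,\nu(dy)=\varphi_\mu Z_t(y^t)$ for all $y^t$;*

(ii) *if $\|Z_t(y^t)-1\|_2\le K/S$, then $\|Z_{t+1}(y^t,y)-1\|_2\le2K/S$ for all $y$;*

(iii) *if $Y_1,\dots,Y_T$ are i.i.d. with law $\nu$, then $\mathbb P(\max_{t\le T}\|Z_t(Y^t)-1\|_2>K/S)\le T^{-2}$.*

*Proof.* The constants $C$ in this proof do not depend on $M$, $S$, or $T$. Since $S\ge M$, we may assume that $S$ is large.

*Step 1: a linear equation.* Choose a bounded Borel map $g:\mathbb R^d\to\mathbb R^d$ with
$$\int g\,d\nu=0,\qquad\int g(y)y^\top\nu(dy)=I.$$
To obtain one, center $y1_{\{|y|\le b\}}$ and multiply it by the inverse of $\int_{|y|\le b}yy^\top d\nu$, with $b$ large. The series $G_i:=\int g_i(y)e_y\,\nu(dy)$ have no constant term and satisfy $\|SG_i-z_i\|_1\le C/S$.

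For a series $F$ with $F(0)=0$, write $F=\sum_{n=1}^dz_nQ_nF$ by assigning each monomial to the first variable it contains. The operators $Q_n$ lower degrees by one and increase neither norm. The matrix $\Gamma$ with entries $\Gamma_{ni}:=Q_n(SG_i)$ differs from the identity by entries of $\ell_1$-norm at most $C/S$. By the Neumann series, it has an inverse whose entries have $\ell_1$-norm at most $2$.

Put $\sigma[F]:=S\,\Gamma^{-1}(Q_1F,\dots,Q_dF)^\top$. Since $SG_i=\sum_nz_n\Gamma_{ni}$, we obtain
$$\int e_y\langle\sigma[F],g(y)\rangle\,\nu(dy)=F.\tag{2.7}$$
Moreover, (2.3) gives
$$\|\sigma[F]\|_2\le CS\|F\|_2,\qquad\|\Pi_{\le j}\sigma[F]\|_2\le CS\|\Pi_{\le j+1}F\|_2.\tag{2.8}$$

*Step 2: the recursion.* Set
$$\ell:=(M\log T)^{1/2},\qquad\eta:=K/S\le1,\qquad\varepsilon:=T^{-(k-2)/N},$$
and
$$s_j:=\frac{\varepsilon^{2^{k-1-j}}}{\ell S},\qquad j=0,\dots,k-1.$$
Then $s_0\le\dots\le s_{k-1}\le1$. Using $S\ge K=\ell^2T^{1/N}$, $k\ge3$, and (1.3), we find
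$$\begin{aligned}&Ss_{j+1}^2=s_j/\ell\quad(0\le j\le k-2),&&Ss_{k-1}^2\le s_{k-1}/\ell,\\&S^{1-k}\le T^{(3-k)/N}S^{-2}=\eta s_{k-1}/\ell,\qquad&&Ts_0^2=T^{2/N}(\ell S)^{-2}\le1.\end{aligned}\tag{2.9}$$

For $j\le k-2$ let $\Pi_j$ project onto degree exactly $j$, and let $\Pi_{k-1}$ project onto all degrees at least $k-1$. Put $\lambda_0:=0$, $\lambda_j:=s_j^2$ for $j\ge1$, and $\Lambda:=\sum_j\lambda_j\Pi_j$. Starting from $Z_0=1$ and writing $W_t:=Z_t-1$, define
$$\begin{aligned}F_t&:=(\varphi_\mu-\varphi_\nu)Z_t+\varphi_\nu\Lambda W_t,\qquad\sigma_t:=\sigma[F_t],\\Z_{t+1}(y^t,y)&:=Z_t-\Lambda W_t+\langle\sigma_t,g(y)\rangle.\end{aligned}\tag{2.10}$$
This is well defined because $F_t(0)=0$. Property (i) follows from (2.7).

*Step 3: estimates.* Suppose that $\|W_t\|_2\le\eta$. For $j\le k-2$, the first summand of $F_t$ has no terms of degree at most $j+1$. Thus (2.3), (2.6), and (2.8) give
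$$\|\Pi_j\sigma_t\|_2\le CS\lambda_{j+1}\eta\quad(j\le k-2),\qquad\|\sigma_t\|_2\le CS(S^{-k}+\lambda_{k-1}\eta).$$
By (2.9) and the boundedness of $g$,
$$\|\Pi_j\langle\sigma_t,g(y)\rangle\|_2\le C\eta s_j/\ell\qquad\text{for all }y\text{ and }j=0,\dots,k-1.\tag{2.11}$$
Since $I-\Lambda$ is a contraction, (ii) follows for large $M$.

Let $\theta$ be the first $t$ with $\|W_t(Y^t)\|_2>\eta$. On the event $\{t\le\theta\}$,
$$\Pi_jW_t=\sum_{n<t}(1-\lambda_j)^{t-1-n}1_{\{n<\theta\}}\Pi_j\langle\sigma_n,g(Y_{n+1})\rangle.$$
For fixed $t$ the summands are martingale differences in $H$. By (2.11), the sum of the squares of their uniform bounds is at most $C\eta^2/\ell^2$. For $j\ge1$ this uses $\sum_{n\ge0}(1-\lambda_j)^{2n}\le s_j^{-2}$, and for $j=0$ it uses $Ts_0^2\le1$.

We apply Pinelis's inequality [19, Theorem 3.5]: martingale differences $d_n$ in a separable Hilbert space with $\sum_n\operatorname{ess\,sup}\|d_n\|^2\le b^2$ satisfy
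$$\mathbb P\Big(\Big\|\sum_nd_n\Big\|\ge r\Big)\le2e^{-r^2/(2b^2)}.$$
If $\theta=t$, then $\|\Pi_jW_t\|_2>\eta/k$ for some $j$. Hence $\mathbb P(\theta\le T)\le2kTe^{-c\ell^2}=2kT^{1-cM}$, which is at most $T^{-2}$ for large $M$. ∎

The total mass $Z_t(0)$ fluctuates, so a single scale does not yield conditional probability densities. We absorb the fluctuation in a second component of half the mass and twice the width, and continue in this way.

*Proof of Theorem* 2.2(a). *Step 1: the densities.* Take $K$ from Lemma 2.4 and put
$$A:=12C_1,\qquad i_*:=\lceil\log_2T\rceil,\qquad S_i:=2^iAK\quad(0\le i\le i_*).$$
Let $Z^i_t$ be the maps of Lemma 2.4 at scale $S_i$. Along a sequence $y_1,y_2,\dots$, let $\theta$ be the first $t$ such that $\|Z^i_t-1\|_2>2^{-i}/A$ for some $i$. Define
$$P^i_t(z):=(1-2^{-i-1})Z^i_t(z)-(1-2^{-i})Z^{i-1}_t(z/2),$$
where the second term is absent for $i=0$.

The substitution $z\mapsto z/2$ is a contraction on $H$, and it turns identity (i) at scale $S_{i-1}$ into identity (i) at scale $S_i$. So $P^i_t$ satisfies (i) at scale $S_i$. For $t\le\theta$, property (ii) gives $\|P^i_t-2^{-i-1}\|_2\le6\cdot2^{-i}/A$. By (2.4),
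$$0\le J_{S_i}P^i_t\le2^{-i}\rho_{S_i}\qquad(t\le\theta).\tag{2.12}$$

Put $p^i_t(y^t,w):=1_{\{t<\theta\}}(J_{S_i}P^i_t)(w)$. We claim that
$$\int p^i_{t+1}(y^t,y,w-y)\,\nu(dy)\le\big(p^i_t(y^t,\cdot)*\mu\big)(w).\tag{2.13}$$
For $t\ge\theta$ both sides vanish. For $t<\theta$, (i) and (2.5) give equality when the indicator in $p^i_{t+1}$ is omitted. The terms that the indicator removes are nonnegative by (2.12), so (2.13) follows.

The total mass telescopes:
$$m_t(y^t):=\sum_i\int p^i_t(y^t,w)\,dw=1_{\{t<\theta\}}(1-2^{-i_*-1})Z^{i_*}_t(0).$$
For $t<\theta$ we have $|Z_t^{i_*}(0)-1|\le2^{-i_*-1}$. Consequently
$$(1-T^{-1})1_{\{t<\theta\}}\le m_t\le1.\tag{2.14}$$

*Step 2: the coupling.* The procedure is either *active*, with a fixed label $i$ and a residual $R_t$, or *inactive*. Initially draw $(i,R_0)$ according to the densities $p^i_0$. With the remaining probability $1-m_0$, start inactive.

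If the procedure is active at stage $t$, observe $X_{t+1}$ and put $w:=R_t+X_{t+1}$. Select $y$ according to
$$\frac{p^i_{t+1}(Y^t,y,w-y)}{(p^i_t(Y^t,\cdot)*\mu)(w)}\,\nu(dy),$$
read as zero if the denominator vanishes. By (2.13) this measure has mass at most one. If a point $y$ is selected, set $Y_{t+1}:=y$ and $R_{t+1}:=w-y$. Otherwise the procedure becomes inactive for good.

If it is inactive, or has just become so, draw $Y_{t+1}$ from the probability measure proportional to $(1-m_{t+1}(Y^t,y))\,\nu(dy)$, or from $\nu$ if that measure is zero. All draws use independent uniform variables, collected in $U$. Thus $Y_t$ is a function of $(X^t,U)$.

We show by induction that $Y^t$ has law $\nu^{\otimes t}$ and that
$$\mathbb P(\text{active at }t,\ \text{label }i,\ R_t\in dw\mid Y^t)=p^i_t(Y^t,w)\,dw.\tag{2.15}$$
Assume this for $t$. Since $X_{t+1}$ is independent of the past, the variable $R_t+X_{t+1}$ has conditional density $p^i_t*\mu$ on the active event with label $i$. By the selection rule,
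$$\mathbb P(\text{active at }t+1,\ \text{label }i,\ Y_{t+1}\in dy,\ R_{t+1}\in dw\mid Y^t)=p^i_{t+1}(Y^t,y,w)\,\nu(dy)\,dw.$$
So the active cases contribute $m_{t+1}\,d\nu$ to the conditional law of $Y_{t+1}$. The inactive cases have the complementary probability $\int(1-m_{t+1})\,d\nu$ and contribute $(1-m_{t+1})\,d\nu$. The sum is $\nu$, and the induction is complete.

*Step 3: the error.* While the procedure is active, $D_t=R_t-R_0$. For $r>0$, (2.12) and (2.15) give
$$\mathbb E\Big[\max_t|R_t|;\ \text{active at }T,\ \text{label }i\Big]\le2^{-i}S_i\Big(r+(T+1)\int_{|w|>r}|w|\rho(w)\,dw\Big).$$
Here $2^{-i}S_i=AK$. Take $r$ to be a large multiple of $\log^2T$. By Lemma 2.3 the right-hand side is then at most $CK\log^2T$. Summing over the labels gives $CK\log^3T$.

By (2.14) and (iii), the probability of being inactive at $T$ is at most $T^{-1}+(i_*+1)T^{-2}\le C/T$. Doob's inequality, applied to each walk separately, gives $\mathbb E\max_t|D_t|^2\le CT$. By the Cauchy–Schwarz inequality, the inactive cases contribute at most $C$. Since $K=MT^{1/N}\log T$, the assertion follows. ∎

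*Proof of Theorem* 2.2(b). By polarization there is a linear form, of norm one with respect to $|\cdot|$, whose $k$th moments under $\mu$ and $\nu$ differ. Apply it to $X_t$, $Y_t$, and $D_t$, and keep the same notation. Then the moments of order less than $k$ agree, and $\beta:=\mathbb EX_1^k-\mathbb EY_1^k\ne0$. We may assume $n:=T/K^2\ge1$, since otherwise the bound is trivial. Note that $K\ge1$.

Let $\mathcal G_t:=\sigma(Y^t)$, and let $\tau$ be the first $t$ with $|D_t|>K$. For $0\le j\le k$ put
$$u_{j,t}:=\mathbb E[D_t^j1_{\{\tau>t\}}\mid\mathcal G_t],\qquad\delta_{j,t}:=u_{j,t+1}-u_{j,t},$$
$$\kappa_{j,t}:=\mathbb E[(D_t+X_{t+1})^j1_{\{\tau=t+1\}}\mid\mathcal G_t].$$
Then $|u_{j,t}|\le K^j$. The exponential moment and $K\ge\log T$ give
$$\sum_{t<T}\mathbb E|\kappa_{j,t}|\le\mathbb E\Big(K+\max_{t\le T}|X_t|\Big)^j\le CK^j.\tag{2.16}$$

Raise the identity $D_{t+1}+Y_{t+1}=D_t+X_{t+1}$ to the power $j$, multiply by $1_{\{\tau>t+1\}}=1_{\{\tau>t\}}-1_{\{\tau=t+1\}}$, and condition on $\mathcal G_t$. By nonanticipativity, $X_{t+1}$ is independent of $(X^t,Y^t)$. Therefore
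$$\sum_{i=0}^j\binom ji\mathbb E[u_{j-i,t+1}Y_{t+1}^i\mid\mathcal G_t]=\sum_{i=0}^j\binom jiu_{j-i,t}\,\mathbb EX_1^i-\kappa_{j,t}.$$
Subtract $\sum_i\binom jiu_{j-i,t}\mathbb EY_1^i$ from both sides. Since $Y_{t+1}$ is independent of $\mathcal G_t$, we get
$$\mathbb E[\delta_{j,t}\mid\mathcal G_t]+\sum_{i=1}^j\binom ji\mathbb E[\delta_{j-i,t}Y_{t+1}^i\mid\mathcal G_t]=1_{\{j=k\}}\beta u_{0,t}-\kappa_{j,t}.\tag{2.17}$$

Define
$$q_j:=K^{-2j}\sum_{t<T}\mathbb E\delta_{j,t}^2,\qquad b_j:=K^{-j}\sum_{t<T}\sum_{i=1}^j\binom ji\mathbb E|\delta_{j-i,t}Y_{t+1}^i|.$$
Then $b_0=0$, and the Cauchy–Schwarz inequality gives
$$b_j\le C\sum_{i=1}^jK^{-i}(Tq_{j-i})^{1/2}\le C\max_{l<j}(nq_l)^{1/2}\qquad(1\le j\le k).\tag{2.18}$$
For $j<k$, sum the identity $\delta_{j,t}^2=u_{j,t+1}^2-u_{j,t}^2-2u_{j,t}\delta_{j,t}$ over $t$ and take expectations. With (2.16) and (2.17) this yields
$$q_j\le1+2K^{-j}\sum_{t<T}\mathbb E\big|\mathbb E[\delta_{j,t}\mid\mathcal G_t]\big|\le C(1+b_j).\tag{2.19}$$
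Alternating (2.18) and (2.19) gives $q_j\le Cn^{1-2^{-j}}$ for $j<k$, and then $b_k\le Cn^{1-2^{-k}}$.

Finally, take expectations in (2.17) with $j=k$ and sum over $t$. The first term telescopes, and $\mathbb Eu_{0,t}\ge\mathbb P(\tau>T)$. Hence
$$|\beta|\,T\,\mathbb P(\tau>T)\le CK^k(1+b_k)\le CK^kn^{1-2^{-k}}.$$
As $T=nK^2$, this says that
$$\mathbb P(\tau>T)\le CK^{k-2}n^{-2^{-k}}=C(K^N/T)^{2^{-k}}.$$
For the last assertion, take $K=cT^{1/N}$ with $c$ so small that this bound is at most $1/2$. ∎

*Remark* 2.5 (policies). The coupling depends only on $\mu$, $\nu$, $k$, and $T$. It is a randomized rule for moving through the tree while the true input is observed. By the proof of Theorem 2.1(a), it turns a $\delta$-optimal tree policy into a randomized policy for the original program whose excess cost is at most $\delta+2CLT^{-\gamma}\log^4T$.

*Remark* 2.6 (comparison of distances). Under (A1), the results of [11, 21] give an unrestricted coupling with $\mathbb E\|\xi-\tilde\xi\|\le CT^{-1/2}\log T$. By Theorem 2.1(b), the change in the optimal value can exceed this Wasserstein bound by a factor $cT^{1/N}/\log T$.

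Under a bicausal coupling, the conditional law of $(X_t,Y_t)$ given the joint past has marginals $\mu$ and $\nu$. Then $D_t$ is a martingale, and each increment has Euclidean second moment at least $W_2(\mu,\nu)^2$, where $W_2$ is the Wasserstein distance of order two. So $\xi_T-\tilde\xi_T$ has second moment at least $W_2(\mu,\nu)^2$ for every $T$. Neither of the two distances has the order of the worst-case error.

*Remark* 2.7 (affine data). The program (2.2) can be written with data that are affine in the input, as in [7]. Add a final stage whose input is the whole path $\omega$. Introduce variables $\zeta(y)$ subject to
$$\zeta(y)\ge\pm x_T(y)\big(\omega_{t,i}-\omega_{t,i}(y)\big)\qquad\text{for all }t\text{ and }i,$$
and minimize $\sum_y(\zeta(y)-\psi(y)x_T(y))$. After adding slack variables this has the form (1.2), and only the last technology matrix is random.

The next two examples have constants $L$ that do not grow with $T$.

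*Example* 2.8 (purchase and supply). Consider the purchase problem of [7, Example 2.6] with an arbitrary horizon. A total amount $a$ is to be bought, so $x_t\ge0$ and $\sum_tx_t=a$. If each price is a 1-Lipschitz function of $\omega^t$, then (A3) holds with $L=a$.

For an example with random constraints, let $d=1$. Minimize $\sum_tc_tx_t$ with $0\le c_t\le L$, subject to $x_t\ge0$ and
$$x_0+\dots+x_t\ge\bar h_t+\omega_t,\qquad t=0,\dots,T,$$
where $\bar h_t$ is the mean cumulative demand. A plan that is feasible for $\tilde\omega$ is repaired by adding the increments of $\max_{s\le t}(\omega_s-\tilde\omega_s)^+$. This costs at most $L\|\omega-\tilde\omega\|$, so (A3) holds. Estimate (2.1) applies to both problems.

*Example* 2.9 (path-dependent optimal stopping). Let $B$ be a standard Brownian motion on $[0,1]$. Let $\Phi$ be a real function of time and of a càdlàg path such that
$$|\Phi(s,\omega)-\Phi(s',\omega')|\le L\Big(|s-s'|^{1/2}+\sup_u|\omega(u\wedge s)-\omega'(u\wedge s')|\Big).$$
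Let $v_B:=\inf_\tau\mathbb E\Phi(\tau,B)$, the infimum being over stopping times with values in $[0,1]$. Regard a walk as a step function on the grid $\{t/T\}$. Stopping on the grid is a program (1.1) with $x_t\in\{0,1\}$, $\sum_tx_t=1$, and $f=\sum_tx_t\Phi(t/T,\omega)$. It satisfies (A2) and (A3).

Take $\xi_t:=B(t/T)$. Round a stopping time up to the grid and replace $B$ by $\xi$. By the Brownian modulus of continuity, this changes the expected payoff by at most $CL(T^{-1}\log T)^{1/2}$. The Brownian bridges between grid points are independent of $\xi$, and conditioning on them turns the rounded time into a stopping time of $\xi$. Conversely, a stopping time of $\xi$ is one of $B$. Hence $|v_B-v(\xi)|\le CL(T^{-1}\log T)^{1/2}$.

For the symmetric binomial walk $\tilde\xi$, Theorem 2.1(a) with $k=4$ now gives
$$|v_B-v(\tilde\xi)|\le CL\,T^{-8/17}\log^4T.$$

## 3. Conclusions

For random walk inputs with exponential moments, the worst-case effect of the filtration on optimal values has an exact polynomial order. If the moments of the step laws first differ at order $k$, the largest error over 1-Lipschitz programs is $T^{-1/2+1/(2+(k-2)2^k)}$, up to a factor $\log^4T$. Trees with fixed branching are therefore more accurate than embedding methods show, even though their nested distance of order two to the original input does not vanish. The exponent never reaches $1/2$, but each further matched moment more than halves the remaining gap.

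The logarithmic gap is left open. The extremal programs are large and depend on $T$, and we have not shown that the exponent is sharp within subclasses such as optimal stopping. Trees whose branching law depends on the node are not covered by Theorem 2.1. For a general linear program, the constant $L$ in (A3) may grow with $T$ and has to be estimated separately.
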